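# Sharp Bounds on the Price of Correlation-Based Critical Values for Wald-Type Multiple Contrast Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic critical value of a classical multiple contrast test is a function of the correlation matrix of its statistics. This is no longer true when the statistics are quadratic forms, and critical values are then usually obtained by simulating the joint distribution.

We determine how much is lost if only the correlation matrix is used. We consider the large-sample limit of single-step tests with at most $L\ge3$ Wald-type statistics, each with $r$ degrees of freedom. In the worst case over contrasts and covariance matrices, the best valid correlation-based critical value multiplies the required sample size by a factor of order
$$1+\min\Big\{r^2,\ \sqrt{\log L}+r^{3/4},\ \frac{\log L}{\sqrt r}\Big\}.$$
The constants depend only on the level and the target power. The maximum over $r$ is of order $(\log L)^{3/5}$. The lower bounds come from pairs of testing problems with identical marginal distributions and identical correlation matrices. For $r\ge\log L$, knowing all bivariate distributions does not improve the order.

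## 1 Motivation and introduction

Multiple contrast tests (MCT) compare group means by a maximum of $t$-type statistics. These statistics are asymptotically jointly normal, so their correlation matrix is all that is needed for an asymptotically exact critical value (Hothorn et al., 2008).

Sattler, Pauly and Munko (2024) replace the $t$-type statistics by quadratic forms. Their quadratic form based multiple contrast test (QFMCT) can treat a whole component, or a whole pair of groups, as one local hypothesis. They derive the marginal limit distributions and the correlation matrix $R$ of the limit vector. Citing examples of Dickhaus and Royen (2015), they note that these do not determine the joint distribution. Their critical values are computed by Monte-Carlo or bootstrap sampling from the full covariance structure.

Different joint distributions may nevertheless have similar critical values. One could therefore hope to simplify the QFMCT, at little cost in power, to a procedure that uses only $R$. One could also use the bivariate distributions, as in the improved Bonferroni inequalities of Hunter (1976) and Worsley (1982). Expansions and approximations for the multivariate chi-square distributions involved are given by Jensen (1970) and Stange et al. (2016).

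The present paper determines how far such a simplification can go for Wald-type statistics with a common number $r$ of degrees of freedom. We measure the loss by the asymptotic ratio of the sample sizes that a local test needs to reach a given power. For the best valid rule based on $R$, we find the worst-case loss up to constants, for all $r$ and all numbers $L\ge 3$ of hypotheses. Its maximum over $r$ has order $(\log L)^{3/5}$, compared with $\log L$ for the Bonferroni adjustment.

Mathematically, the problem is to compare the maxima of two second-order Gaussian chaos processes that have the same covariance. It is known that such a maximum can be much larger or much smaller than that of the Gaussian process with this covariance. General lower and upper bounds are given by Talagrand (1992, 2014) and Krahmer et al. (2014). Nourdin et al. (2014) prove comparison inequalities in which a random kernel takes the place of the covariance. We are not aware of an earlier sharp comparison under equality of the covariances themselves.

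Section 2 introduces the model and defines the price of a critical value. Section 3 gives a first lower bound in one-way MANOVA. Section 4 treats general hypotheses and contains the main theorem. Section 5 considers bivariate distributions, and Section 6 concludes. All proofs are in the appendix.

## 2 Model

As in Sattler et al. (2024), we observe independent $d$-dimensional vectors
$$X_{ik}=\mu_i+\epsilon_{ik},\qquad i=1,\dots,a,\quad k=1,\dots,n_i .$$
The errors in group $i$ are centred and identically distributed, with covariance matrix $\Sigma_i\ge0$. With $N=\sum_i n_i$ we assume $n_i/N\to\kappa_i>0$. The stacked group means then satisfy $\sqrt N(\overline X-\mu)\to\mathcal N(0,\Sigma)$ in distribution, where $\Sigma=\bigoplus_i\kappa_i^{-1}\Sigma_i$.

The local hypotheses are $C_\ell\mu=\beta_\ell$, for $\ell$ in a finite set $T$. Throughout we assume:

**(A)** Every $C_\ell$ has $r$ rows, and $C_\ell\Sigma C_\ell^\top$ is invertible.

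Under the global hypothesis, the Wald-type statistics converge jointly to
$$W_\ell=|P_\ell Z|^2\sim\chi^2_r,\qquad P_\ell=\Sigma^{1/2}C_\ell^\top(C_\ell\Sigma C_\ell^\top)^{-1}C_\ell\Sigma^{1/2},$$
where $Z$ is standard normal. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. All our results concern this limit.

A *design* of rank $r$ is a family $\mathcal P=(P_\ell)_{\ell\in T}$ of orthogonal projections of rank $r$ on a Euclidean space of any finite dimension. Repetitions are allowed. The correlation matrix of the $W_\ell$ is
$$R_{\ell m}=\frac{\operatorname{tr}(P_\ell P_m)}{r}=1-\frac{\|P_\ell-P_m\|^2}{2r}. \tag{1}$$
Two designs with the same index set, rank and correlation matrix are called *twins*.

Every design occurs in the model. Write $P_\ell=B_\ell B_\ell^\top$ with $B_\ell^\top B_\ell=I_r$; we call such a $B_\ell$ a *frame* of $P_\ell$. Take two groups of equal size with $\Sigma_1=\Sigma_2=I/4$, and let $C_\ell=(1,-1)\otimes B_\ell^\top$. In this realization the standardized ANOVA-type and Wald-type statistics have the same limit. Our lower bounds therefore apply to the ANOVA-type QFMCT as well.

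Fix a level $\alpha$ and a power $\gamma$ with $0<\alpha<\gamma<1$. Let $c(\mathcal P)$ be the $(1-\alpha)$-quantile of $\max_\ell W_\ell$. Up to the standardizing factor $\sqrt{2r}$, this is the limit of the Monte-Carlo and bootstrap critical values of Sattler et al. (2024). For $c\ge\chi^2_{r,1-\alpha}$, define the noncentrality $\Delta(c)>0$ by
$$\mathbb P\big(\chi_r^2(\Delta(c))>c\big)=\gamma .$$
Under local alternatives the noncentrality is proportional to the sample size. Thus $\Delta(c')/\Delta(c)$ is the Pitman ratio of the sample sizes that a local test needs with critical values $c'$ and $c$.

A critical value that depends only on $(r,R)$ and keeps the level for every design must be at least $c(\mathcal P')$ for every twin $\mathcal P'$ of the actual design. The supremum of these values is the best such rule. Its worst-case *price* for at most $L$ hypotheses is
$$\Pi(r,L)=\sup\Big\{\frac{\Delta(c(\mathcal P'))}{\Delta(c(\mathcal P))}:\ \mathcal P,\mathcal P'\text{ twins of rank }r,\ |T|\le L\Big\}\ \ge 1 .$$

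From now on $L\ge3$ and $\lambda=\log L$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend at most on $\alpha$ and $\gamma$. The first lemma reduces the problem to expected maxima.

**Lemma 2.1.** *For a design of rank $r$, let $S(\mathcal P)=\mathbb E\max_\ell W_\ell-r\ge0$ and $s(\mathcal P)=S(\mathcal P)+\sqrt r$. Then $\Delta(c(\mathcal P))\asymp s(\mathcal P)$.*

For comparison, the usual chi-square tail estimates give $\Delta(\chi^2_{r,1-\alpha/L})\asymp\sqrt{r\lambda}+\lambda$. The worst-case price of the Bonferroni adjustment, which is attained when all $P_\ell$ coincide, therefore has order
$$\sqrt\lambda+\lambda/\sqrt r . \tag{2}$$

## 3 Correlation-Based Testing in one-way MANOVA

We begin with the component-wise hypotheses $\mu_{1j}=\dots=\mu_{aj}$, $j=1,\dots,d$, for $a\ge2$ groups of equal size. Here $r=a-1$ and $L=d$. Define $\varrho>0$ by
$$\varrho^2=\frac{a-2+a^{-2}}{a-1}.$$
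Let $\mathcal P$ and $\mathcal P'$ be the designs that belong to the covariance settings
$$\begin{aligned}
\mathcal P:&\quad\Sigma_1=\dots=\Sigma_a=(1-\varrho)I_d+\varrho\,\mathbf 1_d\mathbf 1_d^\top,\\
\mathcal P':&\quad\Sigma_1=I_d,\qquad\Sigma_2=\dots=\Sigma_a=\mathbf 1_d\mathbf 1_d^\top .
\end{aligned}$$
In the first setting the variation between components is spread over all groups. In the second it is concentrated in one group.

**Lemma 3.1.** *These designs are twins, with $R_{jk}=\varrho^2$ for $j\ne k$, and*
$$\frac{\Delta(c(\mathcal P'))}{\Delta(c(\mathcal P))}\gtrsim\min\Big\{r,\ \sqrt\lambda,\ \frac{\lambda}{\sqrt r}\Big\}.$$
*For fixed $a$ and $d\to\infty$, the ratio converges to $(1-1/a)/(1-\varrho)$.*

**Remark 3.2.** For four groups, both settings give $\chi^2_3$ statistics with common correlation $11/16$. The limiting sample size ratio is about $4.39$.

## 4 Sharp Bounds for General MANOVA Hypotheses

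General hypothesis matrices allow larger losses, for two reasons. The first is that very many subspaces fit into a space of moderate dimension, where all the statistics are bounded by a single chi-square variable. This effect is familiar from the theory of Gaussian chaos (Talagrand, 2014). The task is to find an exact twin that does not benefit from it.

**Lemma 4.1.** *If $r\le\sqrt\lambda$, then $\Pi(r,L)\gtrsim\min\{r^2,\sqrt\lambda\}$.*

The second reason is that replacing every $P_\ell$ by $I-P_\ell$ preserves the distances in (1), but exchanges the upper and lower tails of the statistics.

**Lemma 4.2.** *If $r\le\lambda$, then $\Pi(r,L)\gtrsim\min\{r^{3/4},\lambda/\sqrt r\}$.*

The next result shows that no construction gives a larger order than these lemmas and Lemma 3.1.

**Theorem 4.3.** *Let $\mathcal P,\mathcal P'$ be twins of rank $r$ with at most $L$ members, and put $s=s(\mathcal P)$. Then, with absolute constants,*

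(a) $S(\mathcal P')\lesssim s+\lambda$,

(b) $S(\mathcal P')\lesssim r^2s$,

(c) $S(\mathcal P')\lesssim s\sqrt\lambda+r\sqrt s$.

Part (c) is the main difficulty. We show that a small expected maximum forces the matrices $P_\ell$ to lie close to a small number of low-dimensional linear spaces. This property depends only on their Gram matrix, so every twin inherits it.

Combining the lower and upper bounds gives the main result.

**Theorem 4.4.** *For fixed $0<\alpha<\gamma<1$, uniformly in $r\ge1$ and $L\ge3$,*
$$\Pi(r,L)\asymp1+\min\Big\{r^2,\ \sqrt{\log L}+r^{3/4},\ \frac{\log L}{\sqrt r}\Big\}.$$

There are thus five regimes.

| Degrees of freedom | Order of $\Pi(r,L)$ |
|---|---|
| $1\le r\le\lambda^{1/4}$ | $r^2$ |
| $\lambda^{1/4}\le r\le\lambda^{2/3}$ | $\lambda^{1/2}$ |
| $\lambda^{2/3}\le r\le\lambda^{4/5}$ | $r^{3/4}$ |
| $\lambda^{4/5}\le r\le\lambda^{2}$ | $\lambda/\sqrt r$ |
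| $r\ge\lambda^2$ | $1$ |

**Corollary 4.5.**

(a) *We have $\sup_r\Pi(r,L)\asymp(\log L)^{3/5}$ and $\sup_L\Pi(r,L)\asymp r^2$.*

(b) *Along a sequence of pairs $(r,L)$, the price is bounded if and only if $\min\{r,\lambda/\sqrt r\}$ is bounded.*

(c) *If $\min\{r,\lambda/\sqrt r\}\to\infty$, there are twins $\mathcal P,\mathcal P'$ such that the critical value $c(\mathcal P)$ has family-wise error rate tending to one under $\mathcal P'$.*

## 5 Procedures Based on Bivariate Distributions

Second-order Bonferroni-type procedures use more than $R$, namely the distribution of every pair $(W_\ell,W_m)$. Define $\Pi_2(r,L)$ in the same way as $\Pi(r,L)$, with the supremum restricted to twins whose bivariate distributions all agree. This is the price of the best valid critical value computed from these distributions.

**Theorem 5.1.** *If $r\ge\log L$, then $\Pi_2(r,L)\asymp\Pi(r,L)\asymp1+(\log L)/\sqrt r$.*

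For $r=\lceil\log L\rceil$ this price has order $\sqrt{\log L}$, as does (2). At this rank, no valid single-step critical value based on bivariate distributions has a better worst-case order than the Bonferroni value.

## 6 Conclusion

For classical MCT, the correlation matrix yields an asymptotically exact critical value. For Wald-type QFMCT with common degrees of freedom, using only this matrix has an unbounded worst-case cost in sample size, whose order is given by Theorem 4.4. This gives a quantitative reason to simulate from the full covariance structure, as Sattler et al. (2024) do.

The results describe the Gaussian limit and the worst case. We have not optimized the constants, and the examples behind Lemmas 4.1 and 4.2 need very many hypotheses. The upper bounds are proved only for projections of equal rank. The sharp price for ANOVA-type statistics with unequal eigenvalues remains open, as does the order of $\Pi_2(r,L)$ for $r$ much smaller than $\log L$.

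## A Proofs

### A.1 Tools and proof of Lemma 2.1

The letters $Z,g,g_0,v$ denote standard normal vectors, and $\Gamma$ denotes a matrix with independent standard normal entries. The letter $C$ denotes a constant that may change from line to line. For a bounded set $\mathcal X$ of vectors or matrices, let $w(\mathcal X)=\mathbb E\sup_{x\in\mathcal X}\langle g,x\rangle$. We use the following standard results.

**(T1)** If $f$ is 1-Lipschitz, then $\operatorname{Var}f(Z)\le1$ and $\mathbb Ee^{t(f(Z)-\mathbb Ef(Z))}\le e^{t^2/2}$ for all real $t$. For integrable, locally Lipschitz $f$ and $p\ge2$,
$$\|f(Z)-\mathbb Ef(Z)\|_{L^p}\lesssim\sqrt p\,\big\||\nabla f(Z)|\big\|_{L^p}$$
(Pisier, 1986; Boucheron et al., 2013).

**(T2)** Let $\mathcal X$ be finite. If its points have norm at most $\delta$, then $w(\mathcal X)\le\delta\sqrt{2\log|\mathcal X|}$. If their mutual distances are at least $\delta$, then $w(\mathcal X)\gtrsim\delta\sqrt{\log|\mathcal X|}$ (Sudakov's inequality).

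**(T3)** A finite set $\mathcal X$ has subsets $\mathcal X_j$, $j\ge0$, with $|\mathcal X_j|\le2^{2^j}$ and $\sum_j2^{j/2}\operatorname{dist}(x,\mathcal X_j)\lesssim w(\mathcal X)$ for all $x\in\mathcal X$ (majorizing measure theorem).

**(T4)** If $\mathcal X$ is finite and a centred process satisfies $\|Y_x-Y_{x'}\|_{L^p}\lesssim\sqrt p\,|x-x'|$ for all $p\ge2$, then $\mathbb E\max_{x\in\mathcal X}Y_x\lesssim w(\mathcal X)$. For (T2)–(T4), see Talagrand (2014, Chapter 2).

**(T5)** For $m\ge k$, the smallest singular value of an $m\times k$ matrix $\Gamma$ has expectation at least $\sqrt m-\sqrt k$ (Gordon's inequality; see Davidson and Szarek, 2001).

By (T1), any $n$ functions $f_i$ that are 1-Lipschitz satisfy $\mathbb E\max_i(f_i(Z)-\mathbb Ef_i(Z))^2\lesssim\log(2n)$. Apply this to $f_i(z)=\max_{\ell\in T_i}|P_\ell z|$, where $T=T_1\cup\dots\cup T_n$. This gives
$$S(\mathcal P)\lesssim r+\max_iS(\mathcal P|_{T_i})+\log(2n). \tag{3}$$

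**Proof of Lemma 2.1.** Write $c=c(\mathcal P)$, $\Delta=\Delta(c)$ and $S=S(\mathcal P)$. The variables $\max_\ell|P_\ell Z|$ and $(\chi_r^2(\Delta))^{1/2}$ have variance at most one by (T1). Their second moments are $r+S$ and $r+\Delta$. The number $\sqrt c$ is the $(1-\alpha)$-quantile of the first and the $(1-\gamma)$-quantile of the second. By Chebyshev's inequality,
$$|\sqrt c-\sqrt{r+S}|+|\sqrt c-\sqrt{r+\Delta}|\lesssim1. \tag{4}$$
Squaring gives $\Delta\lesssim S+\sqrt r$ and $S\lesssim\Delta+\sqrt r$.

It remains to show that $\Delta\gtrsim\sqrt r$. The total variation distance between $\chi^2_{m+2}$ and $\chi^2_m$ is $\frac12\mathbb E|\chi^2_m/m-1|\le(2m)^{-1/2}$. The law $\chi_r^2(\Delta)$ is a mixture of the laws $\chi^2_{r+2i}$ with Poisson$(\Delta/2)$ weights. Since $\mathbb P(\chi^2_r>c)\le\alpha$, we obtain $\gamma-\alpha\le\Delta/(2\sqrt{2r})$. ∎

### A.2 The constructions

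We form direct sums of designs with a common index set index by index. Ranks and squared distances then add, and
$$S(\mathcal P)\le S(\mathcal P\oplus\mathcal Q)\le S(\mathcal P)+S(\mathcal Q),$$
where the first inequality is Jensen's. Adding a projection that does not depend on the index changes neither the distances nor $S$.

By (1), it therefore suffices to construct two designs of ranks *at most* $r$ with equal distances. They become twins when both are padded to rank $r$. The distances are equal whenever the Gram matrices $(\operatorname{tr}(P_\ell P_m))_{\ell,m}$ differ by a matrix with constant entries.

Let $V_\ell$, $\ell\in T$, be matrices with $k$ orthonormal columns, and let $\eta\in[0,1]$. Denote by $\mathcal G(V,\eta)$ the design of rank $k$ with frames $\binom{\sqrt{1-\eta}\,I_k}{\sqrt\eta\,V_\ell}$. Its statistics are $|\sqrt{1-\eta}\,g_0+\sqrt\eta\,V_\ell^\top g|^2$, with $g_0$ and $g$ independent. Its Gram matrix has entries
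$$k(1-\eta)^2+2\eta(1-\eta)\langle V_\ell,V_m\rangle+\eta^2\|V_\ell^\top V_m\|^2. \tag{5}$$
Expanding the square, and using Jensen's inequality in $g_0$ for the lower bound, gives
$$\eta\big(\mathbb E\max_\ell|V_\ell^\top g|^2-k\big)\le S(\mathcal G(V,\eta))\le2\sqrt\eta\,\mathbb E\max_\ell\langle V_\ell g_0,g\rangle+\eta\,\mathbb E\max_\ell|V_\ell^\top g|^2 . \tag{6}$$
In particular, by (T1) and (T2),
$$S(\mathcal G(V,\eta))\lesssim\sqrt{\eta k\log(2|T|)}+\eta\big(k+\log(2|T|)\big). \tag{7}$$

**Proof of Lemma 3.1.** In both settings $W_j=|Q\xi^{(j)}|^2$, where $Q=I_a-\mathbf 1_a\mathbf 1_a^\top/a$ and $\xi^{(j)}=(\xi_{1j},\dots,\xi_{aj})^\top$. The vectors $(\xi_{ij})_j\sim\mathcal N(0,\Sigma_i)$ are independent.

For $j\ne k$ we have $R_{jk}=\|QDQ\|^2/r$, where $D=\operatorname{diag}((\Sigma_i)_{jk})_{i\le a}$. In the first setting $D=\varrho I_a$, so $R_{jk}=\varrho^2$. In the second, $D=I_a-e_1e_1^\top$. The nonzero eigenvalues of $QDQ$ are then $1$, with multiplicity $r-1$, and $1/a$. Again $R_{jk}=\varrho^2$.

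The statistics of $\mathcal P$ have the same joint law as those of $\mathcal G((e_j\otimes I_r)_j,1-\varrho)$, and $1-\varrho\le1-\varrho^2\le1/r$. Thus (7) gives $s(\mathcal P)\lesssim\sqrt\lambda+\lambda/r+\sqrt r$. In the second setting,
$$\mathbb E[W_j\mid\xi_{11},\dots,\xi_{1d}]=r+(1-1/a)(\xi_{1j}^2-1).$$
Jensen's inequality gives $s(\mathcal P')\ge\frac12\mathbb E\max_j\xi_{1j}^2\gtrsim\lambda$. Lemma 2.1 now yields the lower bound.

For fixed $a$ and $d\to\infty$, the parts of $\xi^{(j)}$ that are common to all $j$ change $\max_j\sqrt{W_j}$ by $O_P(1)$. A maximum of $d$ independent chi-square variables with fixed degrees of freedom is $(2+o_P(1))\log d$. Hence $c(\mathcal P)\sim2(1-\varrho)\log d$ and $c(\mathcal P')\sim2(1-1/a)\log d$. Finally, $\Delta(c)\sim c$ by (4). ∎

The remaining constructions use the following index set.

**Lemma A.1.** *For $m\ge4k$ there is a set $\mathcal U$ of at most $9^{mk}$ matrices of size $m\times k$ with orthonormal columns such that $w(\mathcal U)\ge k\sqrt m/4$.*

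*Proof.* All such matrices have norm $\sqrt k$. By the volume bound, they contain a $\sqrt k/4$-net $\mathcal U$ of at most $9^{mk}$ points. The supremum of $\langle\Gamma,U\rangle$ over all such matrices is the sum of the singular values of $\Gamma$. By (T5), its expectation is at least $k\sqrt m/2$. Passing to the net loses at most $(\sqrt k/4)\,\mathbb E\|\Gamma\|\le k\sqrt m/4$. ∎

**Proof of Lemma 4.1.** Let $k=\lfloor\min\{r,\lambda^{1/4}\}/8\rfloor$. Since $\Pi\ge1$, we may assume $k\ge2$. Put $m=\lfloor\lambda/(3k)\rfloor$. Then $m\ge\lambda/(6k)\ge4k^3$, and the set $\mathcal U$ of Lemma A.1 has at most $L$ elements.

For $U\in\mathcal U$, define the unit vector $b_U=\operatorname{vec}(U)/\sqrt k$ and the matrix $V_U=b_U\otimes b_U\otimes I_k$. With
$$\theta=\frac1k,\qquad\eta=\frac{\theta(1-\theta)}{2k},\qquad\varepsilon=\frac{\theta^2}{4k},$$
consider the following designs, indexed by $U\in\mathcal U$:
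$$\mathcal P=\mathcal G(U,\eta)^{\oplus4}\oplus\mathcal G(V,\varepsilon)^{\oplus4},\qquad
\mathcal P'=\mathcal G(b,\theta)\oplus\mathcal G(U,2\eta)\oplus\mathcal G(V,2\varepsilon).$$
Their ranks are $8k$ and $2k+1$, both at most $r$.

By (5), four times the Gram entry of $\mathcal G(U,\eta)$ minus that of $\mathcal G(U,2\eta)$ equals $4\eta\langle U,\tilde U\rangle$ plus a constant. The same holds with $V$ and $\varepsilon$. Put $x=\langle b_U,b_{\tilde U}\rangle$, so that $\langle U,\tilde U\rangle=kx$ and $\langle V_U,V_{\tilde U}\rangle=kx^2$. Up to a constant, the two differences add up to
$$4\eta kx+4\varepsilon kx^2=2\theta(1-\theta)x+\theta^2x^2 .$$
This is the Gram entry of $\mathcal G(b,\theta)$, again up to a constant. Hence $\mathcal P$ and $\mathcal P'$ have equal distances.

Since $|U^\top g|\le|g|$ with $g\in\mathbb R^m$, inequality (6) gives $S(\mathcal G(U,\eta))\le2\sqrt{\eta km}+\eta m$. By (7), $S(\mathcal G(V,\varepsilon))\lesssim\sqrt{\varepsilon k^2m}+\varepsilon km$. As $m\ge k^3$,
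$$S(\mathcal P)\lesssim\sqrt{m/k}+m/k^2\lesssim m/k^2 .$$
Moreover, $\sqrt r\le\lambda^{1/4}\le\lambda/k^3\lesssim m/k^2$. On the other hand, (6) and Lemma A.1 give
$$S(\mathcal P')\ge\theta\,(mk/16-1)\ge m/16-1 .$$
After padding, $s(\mathcal P')/s(\mathcal P)\gtrsim k^2\asymp\min\{r^2,\sqrt\lambda\}$. Lemma 2.1 completes the proof. ∎

**Proof of Lemma 4.2.** Let $p=\lfloor r^{1/4}/4\rfloor$. We may assume $p\ge2$. Put
$$k=\binom p2,\qquad m=\Big\lfloor\min\Big\{\frac r{4p},\frac\lambda{3k}\Big\}\Big\rfloor .$$
Then $k\asymp\sqrt r$ and $k\le\sqrt r/32$. Since $8^4\le r\le\lambda$,
$$m\ge\lfloor\min\{r^{3/4},10\lambda/\sqrt r\}\rfloor\ge\sqrt r\ge32k .$$
Take $\mathcal U$ from Lemma A.1, so that $|\mathcal U|\le L$.

Label the columns $u_f$ of $U\in\mathcal U$ by the edges $f=\{i,j\}$ of the complete graph on $p$ vertices. The vectors $z_f=(e_i+e_j)\otimes u_f/\sqrt2\in\mathbb R^{pm}$ are orthonormal. Therefore
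$$\Lambda_U=\sum_fz_fz_f^\top\qquad\text{and}\qquad\Lambda_U^{(i)}=\sum_{f\ni i}u_fu_f^\top$$
are projections, of ranks $k$ and $p-1$. The $(i,j)$ block of $\Lambda_U$ is $u_{\{i,j\}}u_{\{i,j\}}^\top/2$ for $i\neq j$, and its $(i,i)$ block is $\Lambda_U^{(i)}/2$. Consequently,
$$4\|\Lambda_U-\Lambda_{\tilde U}\|^2=2\sum_f\|u_fu_f^\top-\tilde u_f\tilde u_f^\top\|^2+\sum_i\|\Lambda_U^{(i)}-\Lambda_{\tilde U}^{(i)}\|^2 .$$
Thus the designs
$$P_U=(I_{pm}-\Lambda_U)^{\oplus4},\qquad P_U'=\Big(\bigoplus_fu_fu_f^\top\Big)^{\oplus2}\oplus\bigoplus_i\Lambda_U^{(i)}$$
have equal distances. Their ranks $4(pm-k)$ and $4k$ are at most $r$.

Since $|(I-\Lambda_U)g|\le|g|$, we have $S(\mathcal P)\le4k$. Let $\Gamma_f$ be the columns of $\Gamma$. The Cauchy–Schwarz inequality and Lemma A.1 give
$$S(\mathcal P')\ge\mathbb E\max_U\sum_f\langle\Gamma_f,u_f\rangle^2-k\ge\frac{w(\mathcal U)^2}k-k\ge\frac{km}{32}.$$
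After padding, $s(\mathcal P')/s(\mathcal P)\gtrsim m\gtrsim\min\{r^{3/4},\lambda/\sqrt r\}$. ∎

### A.3 Proof of Theorem 4.3 (a) and (b)

The next lemma uses the interpolation of Chatterjee (2005), with the integration by parts of Nourdin et al. (2014). Here $w(\mathcal P)$ denotes the width of the set of matrices $P_\ell$.

**Lemma A.2.** *Every design satisfies $w(\mathcal P)\le S(\mathcal P)+C\log(2|T|)$ and $S(\mathcal P)\le2w(\mathcal P)+C\log(2|T|)$.*

*Proof.* Let $X_\ell=W_\ell-r$ and $Y_\ell=b\langle\Gamma,P_\ell\rangle$, where $\Gamma$ is independent of $Z$ and $b\in\{1,2\}$. Put $\psi(x)=\log\sum_\ell e^{x_\ell}$ and $\phi(u)=\mathbb E\psi(\sqrt uX+\sqrt{1-u}\,Y)$.

Gaussian integration by parts gives $\mathbb E[X_\ell f(Z)]=\mathbb E\langle P_\ell Z,\nabla f(Z)\rangle$. With the probability weights $p_\ell=\partial_\ell\psi$, we have $\partial_{\ell m}\psi=p_\ell1_{\{\ell=m\}}-p_\ell p_m$. For $0<u<1$ it follows that
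$$\begin{aligned}
\phi'(u)&=\frac12\,\mathbb E\sum_{\ell,m}\partial_{\ell m}\psi\,\big(2\langle P_\ell Z,P_mZ\rangle-b^2\langle P_\ell,P_m\rangle\big)\\
&=\frac14\,\mathbb E\sum_{\ell,m}p_\ell p_m\big(2|(P_\ell-P_m)Z|^2-b^2\|P_\ell-P_m\|^2\big).
\end{aligned}$$
Each $P_\ell-P_m$ has operator norm at most one. By (T1), the variable
$$\xi=\max_{\ell,m}\big||(P_\ell-P_m)Z|-\|P_\ell-P_m\|\big|$$
therefore satisfies $\mathbb E\xi^2\lesssim\log(2|T|)$. For $b=1$ we get $\phi'\ge-\mathbb E\xi^2/2$, and for $b=2$ we get $\phi'\le\mathbb E\xi^2$. Integrate over $u$ and use $\max_\ell x_\ell\le\psi(x)\le\max_\ell x_\ell+\log|T|$. ∎

**Proof of (a).** Twins have the same Gram matrix, so $w(\mathcal P)=w(\mathcal P')$. Lemma A.2 gives $S(\mathcal P')\le2S(\mathcal P)+C\lambda$. ∎

**Reduction to a ball.** Let $\rho=C_0\sqrt s$, where $C_0$ is a large absolute constant, and note that $s\ge1$. Suppose that $\lfloor e^s\rfloor+1$ of the $P_\ell$ had mutual distances at least $\rho$. Applying (T2) and Lemma A.2 to this subfamily would give $\rho\sqrt s\lesssim s$, which is false for large $C_0$.

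A maximal $\rho$-separated subfamily therefore has at most $e^s$ members, and the balls of radius $\rho$ around them cover the design. The right-hand sides of (b) and (c) are both at least a constant times $r+s$. By (3), it suffices to bound $S(\mathcal P'|_{T_0})$ for a set $T_0\subset T$ that contains an index $0$ with
$$\|P_\ell-P_0\|\le\rho\qquad(\ell\in T_0).$$
Writing $P_0^\perp=I-P_0$, we have $\|P_0^\perp P_\ell\|^2=r-\operatorname{tr}(P_0P_\ell)\le\rho^2/2$. Until the end of Section A.4, all indices lie in $T_0$.

**Proof of (b).** Let $P,\tilde P$ be projections of rank $r$ with principal angles $\vartheta_i$, and let $B$ be a frame of $P$. Aligning the principal vectors gives a frame $\tilde B$ of $\tilde P$ with
$$\|B-\tilde B\|^2=2\sum_i(1-\cos\vartheta_i)\le2\sum_i\sin^2\vartheta_i=\|P-\tilde P\|^2 . \tag{8}$$
For arbitrary frames, $\|P-\tilde P\|\le2\|B-\tilde B\|$.

By (8), we can choose frames $B_\ell$ of $P_\ell$ with $\|B_\ell-B_0\|\le\rho$. Now apply (8) to a pair $P_\ell',P_m'$, and use $\big||B^\top Z|-|\tilde B^\top Z|\big|\le|(B-\tilde B)^\top Z|$. For $p\ge2$ this gives
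$$\big\||P_\ell'Z|-|P_m'Z|\big\|_{L^p}\lesssim\sqrt p\,\|P_\ell'-P_m'\|=\sqrt p\,\|P_\ell-P_m\|\le2\sqrt p\,\|B_\ell-B_m\|.$$
The variables $|P_\ell'Z|$ have a common mean, which is at most $\sqrt r$. By (T4),
$$\mathbb E\max_\ell|P_\ell'Z|\le\sqrt r+Cw(\{B_\ell\}).$$
To bound the width, split $\Gamma=P_0\Gamma+P_0^\perp\Gamma$ and treat the $r$ columns of the second part separately:
$$w(\{B_\ell\})=\mathbb E\max_\ell\langle\Gamma,B_\ell-B_0\rangle\le\rho r+r\,\mathbb E\max_\ell|P_\ell P_0^\perp Z| .$$
Since $\mathbb E[W_\ell\mid P_0^\perp Z]=|P_\ell P_0^\perp Z|^2+\operatorname{tr}(P_0P_\ell)$, Jensen's inequality gives
$$\mathbb E\max_\ell|P_\ell P_0^\perp Z|^2\le S(\mathcal P)+\rho^2/2\lesssim s.$$
Hence $\mathbb E\max_\ell|P_\ell'Z|\lesssim r\sqrt s$. This maximum has variance at most one, so $S(\mathcal P'|_{T_0})\lesssim r^2s$. ∎

### A.4 Proof of Theorem 4.3 (c)

Put $H=s\sqrt\lambda+r\sqrt s$. If $r<\lambda^{1/4}$, the claim follows from (b). If $H>\lambda$, it follows from (a). We may therefore assume
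$$\log\lambda\lesssim r\le H\le\lambda . \tag{9}$$
Let $\varepsilon=1/128$, and fix an absolute constant $A\ge1$ with $9/A^2+\sqrt{18/A}\le\varepsilon^2$. We identify a subspace $F$ with the orthogonal projection onto it.

**Step 1: approximating random images of the projections.** Let $D_\ell=P_0^\perp P_\ell$. For independent $v$ and $g$, the vector $Z=P_0v+P_0^\perp g$ is standard normal, and
$$|P_\ell Z|^2\ge2\langle Z,P_\ell v\rangle-|P_\ell v|^2=2\langle g,D_\ell v\rangle+q_\ell(v), \tag{10}$$
where $q_\ell(v)=v^\top(2P_0-I)P_\ell v$. The mean of $q_\ell(v)$ is at least $r-\rho^2$. Its variance is at most $2\|(2P_0-I)P_\ell\|^2=2r$. Define
$$\mathcal X(v)=\{0\}\cup\{D_\ell v:\ q_\ell(v)\ge r-\rho^2-A\sqrt r\}.$$
We have $\mathbb E(\max_\ell W_\ell-r)_+\le S(\mathcal P)+\mathbb E(r-W_0)_+\lesssim s$. Hence (10) gives $\mathbb E\,w(\mathcal X(v))\le C_1s$ for an absolute constant $C_1$.

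Call $v$ *$\ell$-good* if $w(\mathcal X(v))\le AC_1s$ and $q_\ell(v)\ge r-\rho^2-A\sqrt r$. By the inequalities of Markov and Chebyshev, this fails with probability at most $3/A$.

For each $v$, choose subsets $\mathcal X_j(v)\subset\mathcal X(v)$ as in (T3). We can take $\mathcal X_j(v)=\mathcal X(v)$ once $2^{2^j}>L$. There are then finitely many choices of index sets, so the choice can be made measurably. Put
$$\tau_j(\ell)=\mathbb E\big[\operatorname{dist}(D_\ell v,\mathcal X_j(v))\,1\{v\text{ is }\ell\text{-good}\}\big].$$
By (T3),
$$\sum_{j\ge0}2^{j/2}\tau_j(\ell)\lesssim s\qquad\text{for every }\ell. \tag{11}$$

**Step 2: passing from vectors to subspaces.** The next lemma obtains subspaces from the faces of a polytope. The relation between face dimension and Stein's (1981) identity is known from shape-restricted regression (Meyer and Woodroofe, 2000). We apply the identity both to the noise and to the signal.

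**Lemma A.3.** *Assume (9). Let $2^j\ge r$ and $\delta>0$, and let $F$ be a subspace containing the range of $P_0$. There is a list of at most $\exp(C2^j)$ subspaces $F'\supset F$, each with $\dim F'\le\dim F+C2^j$, that has the following property. Whenever*
$$\|F^\perp P_\ell\|\le\delta\quad\text{and}\quad\tau_j(\ell)\le\delta/A^2, \tag{12}$$
*some $F'$ in the list satisfies $\|F'^\perp P_\ell\|\le\delta/4$.*

*Proof.* We first construct a random polytope. Draw independent standard normal vectors $v_1,\dots,v_M$, where $M=\lceil A(1+2A^2)^r\rceil$. Let $K$ be the convex hull of $0$ and of those points of $\bigcup_iF^\perp\mathcal X_j(v_i)$ that have norm at most $2A\delta$. By (T2) and $r\le2^j$, every realization satisfies
$$w(K)\le\omega:=C_2\delta2^{j/2}$$
for an absolute constant $C_2$.

Fix $\ell$ satisfying (12). Put $D=F^\perp P_\ell=F^\perp D_\ell$ and $x=Dv$, where $v$ is independent of $v_1,\dots,v_M$. We show that $x$ is close to $K$. Call $v$ *usable* if it is $\ell$-good, $|Dv|\le A\delta$, and $\operatorname{dist}(D_\ell v,\mathcal X_j(v))\le\delta/A$. By Markov's inequality, this fails with probability at most $5/A$.

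The range of $D$ has dimension at most $r$. Its ball of radius $A\delta$ can therefore be partitioned into at most $(1+2A^2)^r$ sets of diameter at most $2\delta/A$. Let $p_h$ be the probability that $v$ is usable and $Dv$ lies in the $h$-th set. The probability that $v$ is usable while no usable $v_i$ has $Dv_i$ in the same set is
$$\sum_hp_h(1-p_h)^M\le(1+2A^2)^r/M\le1/A .$$
If $v_i$ is usable, then $Dv_i$ is within $\delta/A$ of a point of $F^\perp\mathcal X_j(v_i)$. That point has norm at most $2A\delta$, so it belongs to $K$. Hence $\operatorname{dist}(x,K)\le3\delta/A$ outside an event of probability at most $6/A$. We always have $\operatorname{dist}(x,K)\le|x|$, and $\mathbb E|x|^4\le3\delta^4$. Therefore
$$\mathbb E\operatorname{dist}(x,K)^2\le\big(9/A^2+\sqrt{18/A}\big)\delta^2\le\varepsilon^2\delta^2 . \tag{13}$$

Next, let $\sigma=\varepsilon^2\delta^2/\omega$ and $y=x+\sigma g$, where $g$ is independent of everything else. Let $\pi$ be the nearest-point map onto $K$. Let $J(y)$ be the orthogonal projection onto the linear space parallel to the smallest face of $K$ that contains $\pi(y)$. Since $K$ is a polytope, $\pi$ is Lipschitz and piecewise affine, with Jacobian $J(y)$ almost everywhere.

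The inequality $|y-\pi(y)|\le|y-\pi(x)|$ is equivalent to
$$|x-\pi(y)|^2\le|x-\pi(x)|^2+2\sigma\langle g,\pi(y)-\pi(x)\rangle .$$
Together with (13), it gives $\mathbb E|x-\pi(y)|^2\le\varepsilon^2\delta^2+2\sigma\omega=3\varepsilon^2\delta^2$. Gaussian integration by parts, in $v$ and in $g$ respectively, now yields
$$\mathbb E\|(I-J(y))D\|^2=\mathbb E\operatorname{tr}\big(D^\top(I-J(y))D\big)=\mathbb E\langle x,x-\pi(y)\rangle\le\sqrt3\,\varepsilon\delta^2,$$
$$\sigma\,\mathbb E\operatorname{tr}J(y)=\mathbb E\langle g,\pi(y)\rangle\le\omega .$$
Since $16\sqrt3\,\varepsilon<1/4$, Markov's inequality shows that the event
$$\mathcal A_\ell=\big\{(K,y):\ \|(I-J(y))F^\perp P_\ell\|\le\delta/4,\ \ \operatorname{tr}J(y)\le4\omega/\sigma\big\}$$
has probability at least $1/2$. Note that $\omega/\sigma\lesssim2^j$.

Finally, we remove the dependence of the sampling distribution on $\ell$. Let $\nu$ be the law of $(K,\sigma g)$, which is the same for all $\ell$. By convexity, the Kullback–Leibler divergence of the law of $(K,y)$ from $\nu$ is at most $\mathbb E|x|^2/(2\sigma^2)\le\delta^2/(2\sigma^2)\lesssim2^j$. By the data processing inequality, it is at least $\frac12\log(1/\nu(\mathcal A_\ell))-\log2$. Hence $\nu(\mathcal A_\ell)\ge\exp(-C_32^j)$ for an absolute constant $C_3$.

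Draw $\lceil2\lambda\exp(C_32^j)\rceil$ independent pairs from $\nu$. By (9), their number is at most $\exp(C2^j)$. The probability that they all miss $\mathcal A_\ell$ for some $\ell$ satisfying (12) is at most $Le^{-2\lambda}<1$. Fix a realization that meets each of these events. For every pair in it with $\operatorname{tr}J\le4\omega/\sigma$, put $F'=F+\operatorname{range}J$ on the list. Since $F'^\perp P_\ell=F'^\perp(I-J)F^\perp P_\ell$, this list has the required property. ∎

**Step 3: iteration.** Let $j_0\le j_1\le j_2$ be the smallest nonnegative integers with
$$2^{j_0}\ge r,\qquad2^{j_1}\ge H,\qquad2^{j_2}\ge\lambda .$$
Start with $F_{j_0}(\ell)=P_0$ and $\delta_{j_0}(\ell)=\rho$, and continue for $j\ge j_0$ as follows.

- If $\tau_j(\ell)\le\delta_j(\ell)/A^2$, put $\delta_{j+1}(\ell)=\delta_j(\ell)/4$. Let $F_{j+1}(\ell)$ be a subspace that Lemma A.3 provides for $\ell$, taken from one fixed list for the triple $(j,F_j(\ell),\delta_j(\ell))$.
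- Otherwise, leave both unchanged.

The subspaces increase with $j$, and
$$\|F_j(\ell)^\perp P_\ell\|\le\delta_j(\ell),\qquad\dim F_j(\ell)\lesssim2^j .$$
A *$j$-cell* is the set of all indices with a given history $(F_i(\ell),\delta_i(\ell))_{j_0\le i\le j}$. There are at most $\exp(C2^j)$ nonempty $j$-cells.

In both cases $\delta_{j+1}(\ell)\le\delta_j(\ell)/4+A^2\tau_j(\ell)$. Iterating this inequality and using (11) gives
$$2^{j/2}\delta_j(\ell)\lesssim\sqrt s\,r^22^{-3j/2}+t_j(\ell),\qquad\text{where } t_j(\ell)\ge0\text{ and }\sum_jt_j(\ell)\lesssim s .$$
We need two consequences. First, since $H\le\lambda$,
$$\sum_{j_0\le j<j_1}2^j\max_\ell\delta_j(\ell)\lesssim r\sqrt s+s\sqrt H\le H . \tag{14}$$
Second, since $H\ge r\sqrt s$ and $s\ge\sqrt r\ge1$,
$$\max_\ell\sum_{j\ge j_1}2^{j/2}\delta_j(\ell)\lesssim\sqrt s\,r^2H^{-3/2}+s\le\sqrt r\,s^{-1/4}+s\le2s . \tag{15}$$

**Step 4: transfer to the twin.** The twins have the same Gram matrix, so $P_\ell\mapsto P_\ell'$ extends to a linear isometry between their spans. Extend it by zero on the orthogonal complement. This gives a linear map $\Phi$ on all symmetric matrices with $\|\Phi(B)\|\le\|B\|$. Put
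$$Y(B)=Z^\top\Phi(B)Z-\operatorname{tr}\Phi(B).$$
Then $Y$ is linear and centred, $\mathbb EY(B)^2\le2\|B\|^2$, and $Y(P_\ell)=|P_\ell'Z|^2-r$. For a subspace $F$, the symmetric matrices with $B=FBF$ form a space of dimension at most $(\dim F)^2$. Expanding in an orthonormal basis of this space gives
$$\mathbb E\sup\{|Y(B)|:\ B=FBF,\ \|B\|\le1\}\le\sqrt2\,\dim F . \tag{16}$$

There are at most $e^{CH}$ cells of level $j_1$. By (3), it suffices to prove $\mathbb E\max_{\ell\in T_1}Y(P_\ell)\lesssim H$ for each $j_1$-cell $T_1$.

Let $P_\ell^{(j)}=F_j(\ell)P_\ell F_j(\ell)$ and $V_j(\ell)=P_\ell^{(j+1)}-P_\ell^{(j)}$. Then
$$\|P_\ell-P_\ell^{(j)}\|\le2\delta_j(\ell),\qquad\|V_j(\ell)\|\le4\delta_j(\ell),\qquad V_j(\ell)=F_{j+1}(\ell)V_j(\ell)F_{j+1}(\ell).$$
Decompose
$$P_\ell=P_0+P_0(P_\ell-P_0)P_0+\sum_{j_0\le j<j_1}V_j(\ell)+\sum_{j_1\le j<j_2}V_j(\ell)+\big(P_\ell-P_\ell^{(j_2)}\big).$$
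We bound the expected maximum of $Y$ over $T_1$ for each of the five terms.

The first term contributes zero. By (16), the second contributes at most $\sqrt2\,r\rho\lesssim H$. For $j<j_1$ the subspace $F_{j+1}(\ell)$ is constant on $T_1$. By (16) and (14), the third term therefore contributes at most $CH$.

For the fourth term, let $j_1\le j<j_2$, let $U$ be a $(j+1)$-cell, and put
$$\zeta_{j,U}=\max_{\ell\in U}|Y(\bar V_\ell)|,\qquad\bar V_\ell=\frac{V_j(\ell)}{4\delta_j(\ell)}.$$
By (16), $\mathbb E\zeta_{j,U}\lesssim2^j$. As a function of $Z$, it satisfies $|\nabla\zeta_{j,U}|\le2\max_{\ell\in U}|\Phi(\bar V_\ell)Z|$ almost everywhere. By (T1), this last maximum has $L^p$ norm at most $C(\sqrt\lambda+\sqrt p)$.

Choose $p=C_42^j$, with $C_4\ge2$ so large that there are at most $e^p$ cells of level $j+1$. Since $2^j<\lambda$, the moment inequality in (T1) gives
$$\|\zeta_{j,U}\|_{L^p}\lesssim2^j+\sqrt p\,(\sqrt\lambda+\sqrt p)\lesssim\sqrt{2^j\lambda}.$$
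The $L^p$ norm of $\max_U\zeta_{j,U}$ is larger by a factor of at most $e$. Hence $\Theta=\max_{j,U}\zeta_{j,U}/\sqrt{2^j\lambda}$ satisfies, for $u\ge2$,
$$\mathbb P(\Theta>Cu)\le\sum_{j\ge0}u^{-2^{j+1}}\le2u^{-2}.$$
Thus $\mathbb E\Theta\lesssim1$. By (15), the fourth term contributes at most
$$4\sqrt\lambda\;\mathbb E\Theta\;\max_\ell\sum_{j\ge j_1}2^{j/2}\delta_j(\ell)\lesssim s\sqrt\lambda .$$

By (15) again, the fifth term has norm at most $2\delta_{j_2}(\ell)\lesssim s/\sqrt\lambda$. By (T1), $\|Y(B)\|_{L^p}\lesssim p\|B\|$ for $p\ge2$. Taking $p=2\lambda$ shows that the maximum over at most $L$ indices contributes at most $Cs\sqrt\lambda$. The five contributions add up to at most $CH$. ∎

### A.5 Proofs of the remaining results

**Proof of Theorem 4.4.** Add $\sqrt r$ to the three bounds of Theorem 4.3 and divide by $s\ge\sqrt r$. Since $r/\sqrt s\le r^{3/4}$, this gives
$$\frac{s(\mathcal P')}{s(\mathcal P)}\lesssim1+\min\{\lambda/\sqrt r,\ r^2,\ \sqrt\lambda+r^{3/4}\}.$$
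Lemma 2.1 yields the upper bound.

For the lower bound, Lemma 4.1 for $r\le\sqrt\lambda$ and Lemma 3.1 for $r>\sqrt\lambda$ give
$$\Pi(r,L)\gtrsim\min\{r^2,\sqrt\lambda,\lambda/\sqrt r\}.$$
Lemma 4.2 for $r\le\lambda$ and Lemma 3.1 for $r>\lambda$ give
$$\Pi(r,L)\gtrsim\min\{r^{3/4},\lambda/\sqrt r\}.$$
The sum of these two minima is at least $\min\{r^2,\sqrt\lambda+r^{3/4},\lambda/\sqrt r\}$. Since also $\Pi\ge1$, the theorem follows. ∎

**Proof of Corollary 4.5.** We have $\min\{r^{3/4},\lambda/\sqrt r\}\le\lambda^{3/5}$, and this order is attained at $r=\lceil\lambda^{4/5}\rceil$. For fixed $r$ and large $L$, the minimum in Theorem 4.4 equals $r^2$. This proves (a). That minimum lies between $\min\{r^{3/4},\lambda/\sqrt r\}$ and $\min\{r^2,\lambda/\sqrt r\}$, which proves (b).

In the situation of (c), there are twins with $s(\mathcal P')/s(\mathcal P)\to\infty$. Write $S=S(\mathcal P)$ and $S'=S(\mathcal P')$. Then $S/S'\to0$ and $S'/\sqrt r\to\infty$, so eventually
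$$\sqrt{r+S'}-\sqrt{r+S}\ge\frac{S'-S}{2\sqrt{r+S'}}\to\infty .$$
By (4), $\sqrt{c(\mathcal P)}\le\sqrt{r+S}+C$. The variable $\max_\ell|P_\ell'Z|$ has variance at most one and mean at least $\sqrt{r+S'}-1$. Chebyshev's inequality proves (c). ∎

**Proof of Theorem 5.1.** We have $1\le\Pi_2\le\Pi\lesssim1+\lambda/\sqrt r$. It remains to prove $\Pi_2\gtrsim\lambda/\sqrt r$, and we may assume that $m=\lfloor\lambda/3\rfloor\ge4$.

Take the unit vectors $u\in\mathcal U\subset\mathbb R^m$ from Lemma A.1 with $k=1$, so that $|\mathcal U|\le L$. Since $m\le r$, we can define two designs of rank $r$ by
$$P_u=(I_m-uu^\top)\oplus I_{r-m+1},\qquad P_u'=uu^\top\oplus I_{r-1}.$$
In both designs, the subspaces indexed by $u$ and $\tilde u$ have principal angles $0,\dots,0,\arccos|\langle u,\tilde u\rangle|$. In bases of principal vectors, the cross-covariance of the two projected Gaussian vectors is the diagonal matrix of the cosines of these angles. Hence all bivariate distributions agree.

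Since $|(I_m-uu^\top)g|\le|g|$, we have $S(\mathcal P)\le1$. Lemma A.1 gives $S(\mathcal P')\ge m/16-1$. Thus $s(\mathcal P')/s(\mathcal P)\gtrsim\lambda/\sqrt r$, and Lemma 2.1 completes the proof. ∎
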